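# The price of continuity: a sharp inverse-cube law for lattice locking in reciprocal networks with saturating units and moderate inhibition

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite recurrent network that stores a continuous feature tends to lock it to preferred values. With threshold-linear units this locking can be tuned away. We ask how far tuning can go with the saturating unit $F(x)=x_+/(1+x_+)$ used by Prasannah and Sengupta (2026).

Take any symmetric weights and any closed curve of states with at most $n$ active units and firing fields of a given mean height. Suppose that all modes but the slowest relax at rates between fixed multiples $\gamma>0$ and $\Lambda$ of the leak. If no rate exceeds $\Lambda<2$, the largest drift speed on the curve is at least of order $n^{-3}$. So is the energy barrier when the curve is invariant, and so is the input that drives an item around it when tuning is localised and single-peaked. A cosine ring attains all three orders. The threshold is exact: at $\Lambda=2$, a tonically driven ring has a continuous attractor with two active units.

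For $k$ items in $N$ units, the roughness of the energy per item is at least of order $(k/N)^3$. This assumes a code of fixed sensitivity and distortion, weight eigenvalues above a fixed $-\kappa>-1$, and at most $(CN/k)^k$ active sets, as holds at rank $k$. Giving each item its own ring attains this order.

## 1 Introduction

Colours, orientations and locations vary continuously, and working memory stores them with limited precision (Bays and Husain, 2008; Zhang and Luck, 2008). The usual mechanism is a bump of persistent activity that can rest anywhere on a continuous ring of neurons (Amari, 1977; Ben-Yishai et al., 1995). With finitely many neurons, the bump usually slides to a preferred position and resists being moved from it.

Prasannah and Sengupta (2026) examined this locking in a family of saturating networks. The family runs from on-centre off-surround (OCOS) networks, with one unit per item, to bump-like networks with 15–29. In their simulations items stayed locked over most of the family. Locking collapsed at a few widths, where the unit next to an item's edge came close to threshold. They left open both the barrier along a full transition path and the extent of the region where locking is lost. Behind these questions lies a more basic one. Must continuity be paid for in units, or could better weights avoid the cost?

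Earlier work suggests that they could. Noorman et al. (2024) tuned very small threshold-linear rings into exact continuous attractors, and Biswas et al. (2024) obtained such attractors under connectome constraints. Saturating neurons can be tuned to approximate an integrator (Seung et al., 2000), and heterogeneous networks can be trained to approximate a ring (Darshan and Rivkind, 2022). In lattice equations, the analogous Peierls–Nabarro barrier can be exponentially small (Jenkinson and Weinstein, 2016), and pinning disappears for special nonlinearities (Carpio and Bonilla, 2001). Ságodi et al. (2024) bounded memory error by the largest speed on an attracting slow manifold. These results are constructions or upper bounds. We know of no earlier lower bound, in terms of the number of active units, that is uniform over the tuning of the weights.

This paper has three parts.

1. **A lower bound on locking** (Theorem 1). Under a spectral gap and a ceiling on relaxation rates, drift, barrier and driving input are each at least of order $n^{-3}$ at fixed field height. The weights must be symmetric, but need have no spatial structure.
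2. **Sharpness of the exponent and of the ceiling** (Theorem 2). For the unit above, the best achievable locking has order $n^{-3}$ when the ceiling lies between the leak and twice the leak. It is zero when the ceiling reaches twice the leak.
3. **A law for many items** (Theorem 3). Under bounds on inhibition, distortion and the number of active sets, sharing units among items improves on separate slots by at most a constant factor.

Section 4 applies the theory to the family of Prasannah and Sengupta and explains why their edge margin matters.

## 2 Model

### 2.1 The additive network

We measure time in units of the leak and consider

$$
\dot x=f(x)+I(t),\qquad f(x)=-x+WF(x)+b,\qquad x\in\mathbb R^N. \tag{1}
$$

Here $W$ is any symmetric matrix, $b$ is any tonic input, and $I$ is a bounded cue. The outputs are $y_i=F(x_i)$ and the active set is $\mathcal A=\{i:x_i>0\}$.

We assume that $F=0$ on $(-\infty,0]$ and that $F$ is $C^4$ with $F'>0$ on an operating range $[0,X]$. Derivatives at $0$ are one-sided. The *standard unit* has $F(x)=x/(1+x)$ for $x\ge0$.

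Let $G$ be the inverse of $F$ above threshold and let $\Gamma(y)=\int_0^yG$. The energy of Cohen and Grossberg (1983) is

$$
\mathcal E(y)=\sum_i\big[\Gamma(y_i)-b_iy_i\big]-\tfrac12y^\top Wy .
$$

Along any Lipschitz path, $d\mathcal E=-f\cdot dy$.

The *relaxation rates* $\nu_1\le\nu_2\le\dots\le\nu_{\max}$ at a state are the eigenvalues of

$$
K=\mathrm{Id}-D^{1/2}W_{\mathcal{AA}}D^{1/2},\qquad D=\operatorname{diag}(F'(x_i))_{i\in\mathcal A}.
$$

They are the negatives of the eigenvalues of the active Jacobian. A rate exceeds 1 only through negative feedback. For the standard unit, $W\succeq-\kappa\,\mathrm{Id}$ with $\kappa\ge0$ gives $\nu_{\max}\le1+\kappa$ at every state.

### 2.2 Memory loops and measures

The states that represent a circular feature form a closed curve. A *firing field* is a maximal open arc of that curve, other than the whole curve, on which a given unit is active.

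Fix $0<\gamma\le1\le\Lambda$. A **memory loop** is a closed Lipschitz curve of states, with all $x_i\le X$, that has three properties.

- At most $n$ units are active at each point.
- At each point,
$$
\nu_2\ge\gamma,\qquad \nu_{\max}\le\Lambda . \tag{2}
$$
A condition on a rate that does not exist is omitted.
- There are $M$ firing fields in total, with $1\le M<\infty$. We write $p$ for the mean of their peak outputs.

The first inequality in (2) allows one soft or unstable mode and requires the others to decay. It is the separation of time scales used to identify approximate ring attractors (Ságodi et al., 2024).

We use three measures of locking.

*Drift:* the maximum of $\|f\|_\infty$ on the loop.

*Barrier:* $\max\mathcal E-\min\mathcal E$ on an *invariant* loop, meaning a simple loop that is a union of orbits of (1) with $I=0$. A ring of stable states, saddles and connecting orbits is an example.

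*Driving input:* $\sup_t\|I(t)\|_\infty$, when the loop is traced by a periodic solution of (1).

Finally, let $V=\sum_i\oint|dy_i|$. Then $V\ge2Mp$, with equality if every field is single-peaked and no unit is active all the way round.

## 3 Theory of lattice locking

All proofs are given in Appendix A.

### 3.1 A floor that tuning cannot remove

The relevant condition links the shape of the unit to the fastest relaxation rate:

$$
\Lambda\,F'F'''>3(\Lambda-1)(F'')^2\quad\text{on }[0,X]. \tag{3}
$$

| $F(x)$ above threshold | Condition (3) holds for |
|---|---|
| $x/(1+x)$ | $\Lambda<2$ |
| $1-e^{-x}$ | $\Lambda<3/2$ |
| $\ln(1+x)$ | $\Lambda<3$ |
| $\sqrt{1+x}-1$ | every $\Lambda$ |
| $x$ | no $\Lambda$ |

**Theorem 1 (The price of continuity).** *Assume (3). There is $c>0$, depending only on $F$, $X$ and $\Lambda$, with the following property. For every $N$, every symmetric $W$, every $b$ and every memory loop, put $p_*=\min\{p,\gamma^2n^{3/4}\}$. Then:*

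*(a) The drift is at least $c\,(p_*/n)^3$.*

*(b) If the loop is invariant, its barrier is at least $c\,p_*^4/n^3$.*

*(c) If the loop is traced by a periodic solution of (1), the driving input is at least $c\,(2Mp/V)\,(p_*/n)^3$.*

Once $n\ge(p/\gamma^2)^{4/3}$, we have $p_*=p$ and the bounds no longer depend on the gap. They never depend on $N$.

The proof looks between consecutive threshold crossings. There the force along the soft direction is close to a cubic polynomial in the displacement. Its cubic coefficient is the usual one from Lyapunov–Schmidt reduction (Golubitsky and Schaeffer, 1985). Condition (3) prevents the quadratic and cubic coefficients from being small together, whatever the weights. Working in the $\ell^4$ norm makes the error terms independent of the number of units.

### 3.2 The exponent and the ceiling are exact

**Theorem 2 (Sharpness).** *Consider the standard unit and fix $p\in(0,1)$ and $X>G(p)$.*

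*(a) There are $\gamma,C>0$ such that, for all large $n$, a cosine ring of $2n$ units with $b=0$ has two memory loops with $\Lambda=1$. The first is invariant, has mean peak tending to $p$, and has drift and barrier at most $Cn^{-3}$. The second has mean peak $p$ and $V=2Mp$, and is traced under a driving input of at most $Cn^{-3}$.*

*(b) For every $N\ge4$, there is a translation-invariant ring with uniform $b>0$ that has a memory loop of equilibria with $n=2$, $\gamma=1$, $\Lambda=2$ and mean peak $p$. Its outputs are exactly the global minimisers of $\mathcal E$. Its drift and barrier vanish, and arbitrarily small inputs drive it.*

Thus, at fixed field height and a sufficiently small fixed gap, optimal locking has order $n^{-3}$ for each $\Lambda\in[1,2)$ and vanishes for $\Lambda\ge2$.

The network in (a) is the classical ring of Ben-Yishai et al. (1995) with a saturating unit. The one in (b) chains together pairs that inhibit each other. Such pairs are a known way to build a line attractor (Machens et al., 2005).

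### 3.3 Many items

With several items there are several soft modes, so (2) fails. The next result needs no gap.

Write $|v|$ for the root mean square of the entries of $v$. The affine space $b+\operatorname{Im}W$ contains every equilibrium and attracts every unforced trajectory. A *$k$-item code* is a map $\xi\mapsto x(\xi)$ from $[0,1]^k$ into this space such that

$$
\chi\,|\xi-\xi'|\le|y(\xi)-y(\xi')|,\qquad |x(\xi)-x(\xi')|\le B\,|y(\xi)-y(\xi')| .
$$

We call $\chi>0$ its sensitivity and $B$ its distortion. Any unit may respond to any number of items. The *roughness* at scale $\rho$ is the energy that a memory can release by moving a distance of at most $\rho$:

$$
\Delta_\rho(\xi)=\mathcal E(y(\xi))-\min\{\mathcal E(z):z\in[0,1)^N,\ |z-y(\xi)|\le\rho\}.
$$

**Theorem 3 (Roughness and set size).** *Consider the standard unit, with $W\succeq-\kappa\,\mathrm{Id}$ and $0\le\kappa<1$. Suppose that at most $Q$ active sets occur in $b+\operatorname{Im}W$.*

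*(a) For any $k$-item code, put $\rho=\chi/(34\,Q^{1/k})$. Then*
$$
\Delta_\rho(\xi)\ge\frac{1-\kappa}{8B}\,N\rho^4
$$
*for all $\xi$ outside a set of volume at most $2^{-k}$. In particular, if $Q=(C_0N/k)^k$, then for those $\xi$*
$$
\frac{\Delta_\rho(\xi)}{k}\ge\frac{1-\kappa}{8B}\Big(\frac{\chi}{34C_0}\Big)^4\Big(\frac kN\Big)^3 .
$$
*If $W$ has rank $k$, one may take $C_0=e$.*

*(b) If $N/k$ is a large even integer, $k$ uncoupled cosine rings satisfy these assumptions with $\kappa=0$, $C_0=3$ and fixed $\chi,B$. They have $\Delta_\rho(\xi)/k\le C(k/N)^3$ for all $\rho$ and $\xi$.*

## 4 Results for the family from OCOS to bump attractors

In this section the unit is standard, $W_{ij}$ depends only on distance around a ring, and $b$ is uniform.

### 4.1 The main runs lie below the ceiling

The weights of Prasannah and Sengupta (2026) consist of Gaussian excitation of width $\sigma_e$ and total $\alpha$, minus Gaussian inhibition of width $\mathrm{RF}$, amplitude $\beta_0$ and no self-term. Let $\beta_{\rm tot}$ be the total inhibition a unit receives.

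**Proposition 1 (Spectrum of the family).** *If the Gaussians are wrapped around the ring and $0\le\sigma_e\le\mathrm{RF}$, then $W\succeq-\max\{0,\beta_{\rm tot}-\alpha\}\,\mathrm{Id}$.*

Their runs A and B have $\alpha=4$ and $\beta_{\rm tot}<4.362$. Truncating the Gaussians, as they do, changes $W$ by less than $10^{-30}$ in norm. Hence $\kappa=0.37$ and $\Lambda=1.37$ are valid at every state and every width in those runs, including the widths at which locking appeared to be lost. Theorem 1 applies to each of their memory loops.

### 4.2 Holding an item between lattice positions

An *item* is a run of consecutive active units, with all other units inactive. Its *centre* is its output-weighted mean position along the run. The next bound is explicit and needs no gap.

**Proposition 2 (Cost of an off-lattice position).** *Let $W\succeq-\kappa\,\mathrm{Id}$ with $0\le\kappa<1$. Suppose that an item with $n<N$ units and mean output $\bar y$ is an equilibrium under a constant cue $I$, with $\nu_1\ge0$. If its centre lies a distance $d$ from the midpoint of the run, then*
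$$
\|I\|_\infty\ge8(1-\kappa)\,(d\,\bar y/n)^3 .
$$
*If $I=0$, the item is mirror-symmetric, so it is centred on a unit or midway between two.*

### 4.3 What the edge margin controls

**Proposition 3 (Margin and transition path).** *Let $y$ be a mirror-symmetric equilibrium item with $I=0$ and $x_i\le X$. Let $y_e$ be the output of its outermost units and $-m$ the activation of the units just beyond them. Let $y'$ be its translate by one site. For $0\le t\le1$,*
$$
\Big|\mathcal E\big((1-t)y+ty'\big)-\mathcal E(y)-t(1-t)\,m\,y_e\Big|\le C\sum_i(y_{i+1}-y_i)^4 ,
$$
*where $C$ depends only on $X$.*

For an item with increments $O(1/n)$, the energy needed to move one site is therefore at most $\frac14my_e+O(n^{-3})$. A vanishing margin removes the first term. What remains has the order of the floor in Theorem 1.

## 5 Discussion

### 5.1 Two ways to pay for continuity

With the standard unit, a circuit can reduce locking by recruiting units or by strengthening negative feedback. Under the assumptions of Theorem 1, keeping drift below $\eta$ requires at least of order $p\,\eta^{-1/3}$ active units as $\eta\to0$. Once a mode relaxes at twice the leak, two units can suffice. The exact small-network attractors known for threshold-linear units therefore have no counterpart among standard-unit memory loops with $\Lambda<2$.

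### 5.2 Implications for visual working memory

Slot accounts allocate separate stores to items, whereas resource accounts let items share a population. Theorem 3 compares the two at the level of the energy landscape. Within its class of codes, the best roughness per item grows as the cube of set size, and equal slots achieve it up to a constant. This limit concerns deterministic error and is separate from the diffusion caused by noise.

### 5.3 Limitations

All results assume symmetric weights. Theorem 1 weakens when units have many faint fields, since these lower $p$. Its sharpness is established in $n$ at fixed $p$. Exactness of the ceiling is proved only for the standard unit, and the example uses tonic excitation. For runs A and B we have verified the ceiling in (2), but not the gap. Theorem 3 is weak when the number of active sets is much larger than $(N/k)^k$.

### 5.4 Conclusion

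In reciprocal networks of standard units, with a spectral gap and firing fields of fixed height, tuning can reduce locking to the inverse cube of the number of active units. It can do no better while relaxation rates stay a fixed amount below twice the leak.

## Appendix A. Proofs

### Theorem 1

Here $c$, $C$ and implied constants depend only on $F$, $X$ and $\Lambda$. Put $\|v\|_x^2=\sum_{i\in\mathcal A}F'(x_i)v_i^2$, and measure the length of an arc by $\int\|dx\|_x$.

**Lemma 1 (A steep stretch).** *Assume (3). Let $x(s)$, $0\le s\le1$, be a Lipschitz arc with $x_i\le X$. Suppose that for $0<s<1$ it satisfies (2) and has a fixed active set $\mathcal A$ of at most $n$ units. If $\|y(1)-y(0)\|_4\ge\ell$ with $0<\ell\le\gamma^2$, then for some $\varepsilon\ge c\,\ell^3n^{-1/4}$ there is a sub-arc of length at least $c\,\ell^4/\varepsilon$ on which $\|f\|_x\ge\varepsilon$.*

*Proof.* Restrict all vectors to $\mathcal A$. Let $D$ and $K$ be the limits of the matrices of Section 2.1 as $s\downarrow0$, so that $K$ satisfies (2). Set

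$$
\delta=D^{-1/2}(y-y(0)),\qquad \phi=-D^{1/2}f .
$$

Since $F'$ is bounded above and below on $[0,X]$, $\|\phi\|_2$ is comparable to $\|f\|_x$ and $\|d\delta\|_2$ is comparable to $\|dx\|_x$. We may therefore work with $\phi$ and $\delta$.

Taylor's theorem gives

$$
\phi=\phi_0+K\delta+R(\delta),\qquad R_i(\delta)=a_i\delta_i^2+e_i\delta_i^3+O(\delta_i^4), \tag{4}
$$

where $a_i=G''/(2G'^{3/2})$ and $e_i=G'''/(6G'^2)$ at $y_i(0)$. By (3) and compactness, there is a constant $\omega>0$ such that

$$
\frac{2a_i^2}{\Lambda}-e_i=\frac{\Lambda F'F'''-3(\Lambda-1)(F'')^2}{6\Lambda (F')^3}\ge\omega . \tag{5}
$$

Put $L=\theta\ell$, where the small constant $\theta\le1$ is chosen below. Stop the arc when $\|\delta\|_4$ first reaches $L$, which happens if $\theta$ is small enough.

Let $q$ be an eigenvector of $K$ for $\nu_1$, normalised by $\|q\|_4=1$. Then $\|q\|_\infty\le1\le\|q\|_2\le n^{1/4}$. Let $P$ be the orthogonal projection onto $q^\perp$. Let $T$ be the inverse of $K$ on $q^\perp$, extended by $Tq=0$. By (2),

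$$
\Lambda^{-1}P\preceq T\preceq\gamma^{-1}P .
$$

Write $\delta=tq+w$ with $w=P\delta$.

*Case 1: $\|P\phi\|_2>2L^2$ somewhere.* By (4), $P\phi$ is a $C$-Lipschitz function of $\delta$ in $\ell^2$. The stopped arc has length at least $L$. Hence $\|\phi\|_2\ge L^2$ on a sub-arc of length $cL^2$, which proves the lemma in this case.

*Case 2: $\|P\phi\|_2\le2L^2$ everywhere.* Applying $T$ to (4) gives

$$
w=T\big(\phi-\phi_0-R(\delta)\big). \tag{6}
$$

As $\|R(\delta)\|_2\le C\|\delta\|_4^2$, we obtain $\|w\|_2\le CL^2/\gamma$. This is at most $L/2$ for small $\theta$. Thus $|t|\le2L$ throughout, while $t=0$ at the start and $|t|\ge L/2$ at the end.

Let $g_i=a_iq_i^2$, so that $\|g\|_2\le C$. We have

$$
|\delta_i^2-t^2q_i^2|\le CL|w_i|,\qquad |\delta_i^3-t^3q_i^3|\le C|w_i|(\delta_i^2+t^2q_i^2).
$$

With the Cauchy–Schwarz inequality, these give

$$
\|R(\delta)-t^2g\|_2\le CL^3/\gamma,
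$$
$$
\langle q,R(\delta)\rangle=t^2\langle q,g\rangle+2t\langle g,w\rangle+t^3\sum_ie_iq_i^4+O(L^4/\gamma^2).
$$

By (6) and the first of these estimates,

$$
\langle g,w\rangle=\langle Tg,\phi-\phi_0\rangle-t^2\langle g,Tg\rangle+O(L^3/\gamma^2).
$$

Now take the inner product of (4) with $q$ and use $L\le\theta\gamma^2$. The result is

$$
\langle q-2t\,Tg,\ \phi\rangle=\pi(t)+O(\theta L^3), \tag{7}
$$

where $\pi(t)=\pi_0+\pi_1t+\pi_2t^2+\pi_3t^3$ has constant coefficients along the arc, and

$$
\pi_2=\langle q,g\rangle,\qquad \pi_3=\sum_ie_iq_i^4-2\langle g,Tg\rangle .
$$

Since $\|q\|_2\ge1$,

$$
\Lambda\langle g,Tg\rangle\ge\|Pg\|_2^2\ge\sum_ia_i^2q_i^4-\pi_2^2 .
$$

Combining this with (5) gives

$$
\pi_3\le-\omega+2\pi_2^2/\Lambda .
$$

Hence $\max\{|\pi_2|,|\pi_3|\}\ge c_1>0$.

The coordinate $t$ traverses an interval of length $L/2$ with one end at $0$. Rescale this interval to $[0,1]$ and use the equivalence of norms on cubic polynomials. The maximum of $|\pi|$ on the interval is at least $2c_2L^3$, and $|\pi'|$ is at most $C/L$ times that maximum. So $|\pi|\ge c_2L^3$ on a subinterval of length $c_3L$. The constants $c_1,c_2,c_3$ do not depend on $\theta$.

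Choose $\theta$ so that the error in (7) is at most $c_2L^3/2$ and $\|2tTg\|_2\le1$. Take a sub-arc on which $t$ crosses that subinterval without leaving it. Its length is at least $c_3L\|q\|_2$, and on it (7) gives

$$
\|\phi\|_2\ge\frac{c_2L^3}{4\|q\|_2}.
$$

Since $\|q\|_2\le n^{1/4}$, the lemma follows. ∎

*Proof of the theorem.* Mark the two ends and one peak of every firing field. The marks cut the loop into at most $3M$ arcs, each with a constant active set on its interior. Let $d_j$ be the $\ell^1$ distance between the outputs at the ends of arc $j$. Every field rises from zero to its peak and returns, so $\sum_jd_j\ge2Mp$.

Cut arc $j$ whenever the $\ell^1$ distance of the output from its initial value first reaches a multiple of $p_*/3$. In total this produces at least

$$
\sum_j\lfloor3d_j/p_*\rfloor\ge6Mp/p_*-3M\ge3Mp/p_*
$$

non-overlapping pieces whose ends are at least $p_*/3$ apart in $\ell^1$. By Hölder's inequality, Lemma 1 applies to each piece with $\ell=p_*n^{-3/4}/3\le\gamma^2$. Each piece therefore contains a stretch with

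$$
\|f\|_x\ge\varepsilon\ge c\,p_*^3n^{-5/2},\qquad \varepsilon\cdot\text{length}\ge c\,p_*^4n^{-3}. \tag{8}
$$

(a) Combine (8) with $\|f\|_x\le C\sqrt n\,\|f\|_\infty$.

(b) A stretch satisfying (8) contains no equilibrium. On an invariant simple loop it therefore lies in a single orbit. Along it the energy falls by $\int\|f\|_x^2\,dt=\int\|f\|_x\|dx\|_x\ge c\,p_*^4n^{-3}$.

(c) Let $I_0=\sup_t\|I(t)\|_\infty$. Since $V\ge2Mp$, we may assume $I_0\le c'(p_*/n)^3$ for a small constant $c'$. Then $\|I\|_x\le\varepsilon/2$, and so $\|\dot x\|_x\ge\varepsilon/2$, on every stretch. Over one period, $\oint f\cdot dy=-\oint d\mathcal E=0$. Therefore

$$
I_0V\ge\oint I\cdot dy=\int\|\dot x\|_x^2\,dt\ge\frac{3Mp}{p_*}\cdot\frac{c\,p_*^4}{2n^3}. \qquad∎
$$

### Theorem 2

(a) Constants may now depend on $p$. Put $r_0=G(p)$ and

$$
h(r)=\frac1{2\pi}\int_0^{2\pi}F(r\cos\vartheta)\cos\vartheta\,d\vartheta,\qquad J=\frac{r_0}{h(r_0)} .
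$$

The function $h$ is increasing and strictly concave, with $h(0)=0$. So the only zeros of $-r+Jh(r)$ are $0$ and $r_0$, both are simple, and $2\gamma:=1-Jh'(r_0)\in(0,1)$.

Let $N=2n$, $\vartheta_j=\pi j/n$ and $W_{jl}=(J/N)\cos(\vartheta_j-\vartheta_l)$. The plane of states $x_j=r\cos(\vartheta_j-\xi)$ is invariant. Put $\zeta=re^{i\xi}$ and $S(u)=F(u)-F(-u)=u/(1+|u|)$. Pairing opposite units gives

$$
\dot\zeta=-\zeta+\frac J{2N}\sum_jS\big(r\cos(\vartheta_j-\xi)\big)e^{i\vartheta_j}. \tag{9}
$$

As $S'$ is Lipschitz, this field converges in $C^1$ on compact sets to the field $\dot r=-r+Jh(r)$, $\dot\xi=0$.

The function $\vartheta\mapsto S(r\cos\vartheta)e^{i\vartheta}$ is $C^1$ and piecewise smooth. Its second derivative has bounded variation, uniformly for bounded $r$. Its Fourier coefficient of order $l$ is therefore $O(|l|^{-3})$. The average over $N$ equally spaced points differs from the mean only through the coefficients at nonzero multiples of $N$. Hence (9) differs from its limit by $O(n^{-3})$, uniformly on compact sets.

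At most $n$ units are active at any point of the plane. Since $W\succeq0$, all rates are at most 1. The nonzero eigenvalues of $D^{1/2}W_{\mathcal{AA}}D^{1/2}$ are those of

$$
\frac JN\sum_{j\in\mathcal A}F'(x_j)v_jv_j^\top,\qquad v_j=(\cos\vartheta_j,\sin\vartheta_j)^\top .
$$

As $n\to\infty$ and $r\to r_0$, these tend uniformly to $Jh(r_0)/r_0=1$ and $Jh'(r_0)$. So (2) holds with $\Lambda=1$ near the circle $r=r_0$, for large $n$.

On that circle each unit has one single-peaked field of height $p$, and $\|f\|_\infty=O(n^{-3})$. Traversing it slowly enough, with $I=\dot x-f$, gives the second loop.

A compact normally hyperbolic invariant manifold of a $C^1$ vector field persists, $C^1$-close, under $C^1$-small perturbations (Fenichel, 1971). So (9) has an invariant circle $r=r_n(\xi)$ with $r_n\to r_0$ uniformly. Each unit has one field on it, with peak tending to $p$. At the extrema of $r_n$ we have $\dot r=0$, which forces $|r_n-r_0|\le Cn^{-3}$.

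On the annulus $|r-r_0|\le Cn^{-3}$ we have $\|f\|_\infty=O(n^{-3})$. The energy is unchanged by $\xi\mapsto\xi+\pi/n$. Any two points in one sector of angle $\pi/n$ are joined within the annulus by a path with $\sum_i\int|dy_i|=O(1)$. Hence $\mathcal E$ varies by $O(n^{-3})$ over the whole annulus. This gives the first loop.

(b) Put $u=1/(1-p)$ and $b_i=u-1$. Let $W_{ii}=0$, let $W_{ij}=-u$ for neighbours, and let $W_{ij}=-2u$ otherwise. Here $\Gamma(y)=-\ln(1-y)-y$. With $Z=\prod_i(1-y_i)$, Bonferroni's inequality gives

$$
\mathcal E\ \ge\ -\ln Z-u\Big(\sum_iy_i-\sum_{i<j}y_iy_j\Big)\ \ge\ -\ln Z-u(1-Z).
$$

The first inequality is an equality exactly when the active units are pairwise adjacent. For $N\ge4$ there are then at most two of them, and the second is an equality too. The last expression has its unique minimum at $Z=1-p$. So the global minimisers are the states with

$$
(1-y_j)(1-y_{j+1})=1-p
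$$

for some $j$, and all other outputs zero. These $N$ arcs join into a loop on which each unit has one field of height $p$.

Set $x=Wy+b$. Then $x_j=u(1-y_{j+1})-1=G(y_j)$, and likewise for $j+1$. Every other unit has

$$
x_l\le u-1-u(y_j+y_{j+1})=-uy_jy_{j+1}\le0 .
$$

So all these states are equilibria. With two active units, the off-diagonal entry of $K$ is $u(1-y_j)(1-y_{j+1})=1$, and the rates are $0$ and $2$. With one active unit the rate is $1$. Finally, the input $I=\dot x$ traces the loop and can be made arbitrarily small by moving slowly. ∎

### Theorem 3

**Lemma 2 (Two states with one active set).** *Consider the standard unit, with $W\succeq-\kappa\,\mathrm{Id}$ and $0\le\kappa<1$. Let $x,x'$ have the same active set, with $\nu_1\ge0$ at both. Then $\delta=y-y'$ satisfies*
$$
\langle\delta,\ x-x'-W\delta\rangle\ge\tfrac14(1-\kappa)\|\delta\|_4^4 .
$$

*Proof.* Work on the active set. Put $u_i=1+x_i$ and $h_i=u_i^2+\kappa$, and define $u_i',h_i'$ similarly. The matrix $\widetilde W=W_{\mathcal{AA}}+\kappa\,\mathrm{Id}$ is positive semidefinite. Because $\nu_1\ge0$ at both states, it is at most $\operatorname{diag}(h)$ and at most $\operatorname{diag}(h')$.

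Split $\delta=v+v'$ with $v_i=h_i'\delta_i/(h_i+h_i')$, as in the parallel sum of Anderson and Duffin (1969). Then

$$
\delta^\top\widetilde W\delta\le2v^\top\widetilde Wv+2v'^\top\widetilde Wv'\le\sum_i\frac{2h_ih_i'}{h_i+h_i'}\,\delta_i^2 .
$$

Since $u_i-u_i'=u_iu_i'\delta_i$, the inner product in the lemma is at least

$$
\sum_i\Big(u_iu_i'+\kappa-\frac{2h_ih_i'}{h_i+h_i'}\Big)\delta_i^2
=\sum_i\frac{(u_iu_i'-\kappa)(u_iu_i')^2}{h_i+h_i'}\,\delta_i^4 .
$$

Now use $u_iu_i'\ge1$ and $h_i+h_i'\le4(u_iu_i')^2$. ∎

*Proof of (a).* We move from a near-minimiser to an exact minimiser of a perturbed energy, in the manner of Ekeland (1974). Put $\mu=(1-\kappa)\rho^2/(4B)$, and call $\xi$ *flat* if $\Delta_\rho(\xi)<\mu N\rho^2/2$. We must bound the volume of the flat set.

Fix a flat $\xi$, write $x=x(\xi)$ and $y=y(\xi)$, and define

$$
\mathcal D(z)=\sum_i\big[\Gamma(z_i)-\Gamma(y_i)-x_i(z_i-y_i)\big].
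$$

We have $\mathcal D(z)\ge\frac12N|z-y|^2$, because $\Gamma''\ge1$ and because $x_i\le0$ wherever $y_i=0$.

Let $z$ minimise $\mathcal E+\mu\mathcal D$ over $z\in[0,1)^N$ with $|z-y|\le\rho$. A minimiser exists because $\Gamma\to\infty$ at $1$. Comparison with $y$ gives $\mu\mathcal D(z)\le\Delta_\rho(\xi)$, so $|z-y|<\rho$. Thus only the constraints $z_i\ge0$ can bind. Put

$$
\hat x=\frac{Wz+b+\mu x}{1+\mu}\ \in\ b+\operatorname{Im}W .
$$

The first-order conditions say that $\hat x_i=G(z_i)$ where $z_i>0$ and that $\hat x_i\le0$ elsewhere. So $z=F(\hat x)$. The second-order condition says that $\nu_1\ge0$ at $\hat x$ for the weights $W/(1+\mu)$.

Suppose two flat points $\xi,\xi'$ give states $\hat x,\hat x'$ with the same active set. Put $\delta=z-z'$ and $d=|y-y'|$. Lemma 2, for the weights $W/(1+\mu)$, gives

$$
\tfrac14(1-\kappa)N|\delta|^4\le\tfrac14(1-\kappa)\|\delta\|_4^4\le\frac{\mu}{1+\mu}\langle\delta,x-x'\rangle\le\mu N|\delta|\,Bd .
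$$

Hence $|\delta|^3\le\rho^2d$. If $d>4\rho$, then $|\delta|>d/2$, and so $d^2<8\rho^2$, a contradiction. Therefore $|\xi-\xi'|\le4\rho/\chi$.

The flat set is thus covered by $Q$ Euclidean balls of radius $4\sqrt k\,\rho/\chi$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. The total volume is therefore at most $Q(17\rho/\chi)^k=2^{-k}$.

If $W$ has rank $k$, pick one state for each active set and raise all thresholds slightly. The chosen states then lie in distinct open cells of an arrangement of at most $N$ hyperplanes in dimension $k$. There are at most $\sum_{j\le k}\binom Nj\le(eN/k)^k$ such cells.

*Proof of (b).* Take $k$ copies of the ring in Theorem 2(a), with $2n=N/k$. Place item $j$ at angle $\xi_j$ on the circle $r=r_0$. The plane of each ring has at most $4n+1\le3N/k$ active sets.

The distance $|x(\xi)-x(\xi')|$ is comparable to $|\xi-\xi'|$. Pairing opposite units and using $S'\ge(1+r_0)^{-2}$ gives $|y-y'|\ge\frac12(1+r_0)^{-2}|x-x'|$. So $\chi$ and $B$ depend only on $p$.

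A global minimiser of the energy of one ring is an equilibrium, and so lies in the plane with $r\le J$. By the $O(n^{-3})$ estimate for (9), its radius is within $O(n^{-3})$ of $0$ or of $r_0$. In the first case its energy is $o(1)$. On the circle $r=r_0$, however,

$$
\mathcal E=\sum_i\big[\Gamma(y_i)-\tfrac12y_iG(y_i)\big]+O(n^{-2})\le-cn,
$$

because $G$ is strictly convex. So the minimiser lies in an annulus on which $\mathcal E$ varies by $O(n^{-3})$. Summing over rings gives $\Delta_\rho\le Ck/n^3$. ∎

### Proposition 1

Let $\hat g_\sigma(\omega)$ be the Fourier series of $e^{-d^2/2\sigma^2}$, $d\in\mathbb Z$, normalised to equal $1$ at $\omega=0$. Set $\hat g_0=1$. Jacobi's triple product gives

$$
\hat g_\sigma(\omega)=\prod_{m\ge1}\Big(1-\frac{\sin^2(\omega/2)}{\cosh^2\big((2m-1)/(4\sigma^2)\big)}\Big).
$$

This lies in $[0,1]$ and is non-increasing in $\sigma$. The eigenvalues of $W$, at $\omega\in2\pi\mathbb Z/N$, therefore satisfy

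$$
\alpha\hat g_{\sigma_e}-(\beta_{\rm tot}+\beta_0)\hat g_{\rm RF}+\beta_0\ \ge\ (\alpha-\beta_{\rm tot})\,\hat g_{\rm RF}\ \ge\ \min\{0,\alpha-\beta_{\rm tot}\}. \qquad∎
$$

### Proposition 2

Reflect the item and the cue about the midpoint of the run. This gives an equilibrium $x'$ under a cue $I'$, with the same active set and the same rates. With $\delta=y-y'$, we have $x-x'-W\delta=I-I'$. Lemma 2 and Hölder's inequality give

$$
\tfrac14(1-\kappa)\,n^{-3}\|\delta\|_1^4\le2\|I\|_\infty\|\delta\|_1 .
$$

In particular, $\delta=0$ if $I=0$. The first moment of $\delta$ about the midpoint has absolute value $2dn\bar y$, and it is at most $\frac n2\|\delta\|_1$. So $\|\delta\|_1\ge4d\bar y$, which gives the bound. ∎

### Proposition 3

Put $\delta=y'-y$. Both states are equilibria, so $W\delta=x'-x$. Only the two bonds at the edges involve an inactive unit and contribute, so

$$
\delta^\top W\delta=\sum_i(y_{i-1}-y_i)\big(G(y_{i-1})-G(y_i)\big)+2my_e .
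$$

Expanding the quadratic part of $\mathcal E$ and using $\mathcal E(y')=\mathcal E(y)$, we obtain

$$
\mathcal E\big((1-t)y+ty'\big)-\mathcal E(y)=t(1-t)\,my_e+\sum_iU(y_i,y_{i-1}),
$$

where

$$
U(v,w)=\Gamma\big((1-t)v+tw\big)-(1-t)\Gamma(v)-t\Gamma(w)+\tfrac12t(1-t)(w-v)\big(\Gamma'(w)-\Gamma'(v)\big).
$$

By mirror symmetry, the sum is unchanged if $U(v,w)$ is replaced by $\frac12[U(v,w)+U(w,v)]$. This symmetrised expression vanishes whenever $\Gamma$ is a polynomial of degree at most three. Taylor expansion about $(v+w)/2$ therefore bounds it by $C(w-v)^4$. ∎
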